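\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Gt}{\widetilde{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Estimating peer effects in low-rank networks from two random friends per person}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
Network surveys usually cap the number of friends a respondent may name, so only a bounded number of edges per person is recorded, however dense the network is. We show that peer effects can still be separated from latent homophily at the parametric rate. We consider a linear-in-means model with latent positions as unobserved regressors, on a single random dot product graph of bounded rank whose edge probabilities share a common order. Respondents name friends uniformly at random. Suppose the regression would be well conditioned for an oracle who knew the network and the latent positions. Then two names per person give mean squared error $O(1/n)$, uniformly over expected degrees from a sufficiently large constant up to order $n$. With non-degenerate errors and an additional spectral condition, the estimator is asymptotically normal and its variance can be estimated from the same data. One name per person gives the parametric rate once expected degrees are at least of order $\sqrt n$. The estimators use no degree reports and estimate no latent positions.
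\end{quote}

\section{Introduction}

Much of the evidence on peer effects comes from surveys that ask for a short list of friends. Add Health allows five friends of each sex, and the Glasgow Teenage Friends and Lifestyle Study allows six in all. Such caps are widespread, and they bias the usual estimators even when the network is exogenous (Thomas, 2010; Griffith, 2022). They also obstruct the standard remedy for homophily, which is to estimate each person's latent position from many observed edges and control for it.

Hayes and Levin (2026) address homophily and measurement error together in the \emph{peer contagion model}
\begin{equation}\label{eq:model}
Y_i = W_i^\top\beta_w + X_i^\top\beta_x + \beta_y\sum_{j\ne i}\frac{A_{ij}}{d_i}Y_j+\varepsilon_i .
\end{equation}
Here $A$ is a random dot product graph with latent positions $X_i$ and degrees $d_i$, and the $W_i$ are observed covariates. They prove that a low-rank estimate of the expected adjacency matrix can replace $A$. For binary networks their conditions require expected degrees of larger order than $\sqrt n$. They note that degree censoring lies outside their method, and their estimator fails under censoring in simulations. Their own application uses the Glasgow survey.

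We show that $\beta_y$ can be estimated without first estimating the expected adjacency matrix. Suppose that each person names two friends chosen uniformly at random, that the rank is bounded, and that all edge probabilities have order $\lambda/n$. Assume standard moment bounds and the non-collinearity condition that Hayes and Levin impose on the oracle design. We construct an estimator with mean squared error at most $C/n$ for every $\lambda$ between a constant $\lambda_0$ and $n$ (Theorem~\ref{thm:rate}). The constants depend only on the dimensions and the bounds in the assumptions. The estimator sees at most $2n$ edges and does not know $\lambda$. The covariates need not carry any information about the latent positions. With non-degenerate errors and a further spectral condition, we obtain asymptotically valid confidence intervals over the same range (Theorem~\ref{thm:clt}). Under the assumptions of Theorem~\ref{thm:rate}, a single name gives mean squared error $O(n^{-1}+\lambda^{-2})$ (Theorem~\ref{thm:one}).

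The construction rests on three observations. First, the outcome of a random friend is unbiased for the peer average, so each person's own first name yields an unbiased structural residual. Second, two people named by the same respondent are joined in a sparse \emph{co-nomination graph}, whose kernel has the same range as the kernel of $A$. A step in this graph uses the names of a third person, so the names of its endpoints remain available for their residuals. Third, a polynomial of bounded degree in this kernel annihilates the homophily term, and its powers can be estimated by counting self-avoiding paths. The $n$ latent positions are thereby replaced by a few polynomial coefficients. The resulting moment conditions hold up to $O(1/n)$ at every density, although outcomes feed back along all the unreported edges.

\subsection*{Notation}

Write $[n]=\{1,\dots,n\}$ and $(n)_m=n(n-1)\cdots(n-m+1)$. For vectors and matrices, $\|\cdot\|$ is the Euclidean or spectral norm. For functions of a node's type, $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ refer to $L^2(F)$, where $F$ is the type distribution. We identify a function with the operator that multiplies by it. The $L^q$ norm of a random variable is $\|\cdot\|_q$. Constants $C$, and those implicit in $O(\cdot)$ and in the word ``bounded'', depend only on the numbers $(p,d,\eta)$ introduced below and on the order of any moment under discussion. In particular they do not depend on $n$ or $\lambda$. A \emph{bounded combination} is a linear combination with bounded coefficients.

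\section{Related work}

The model and the question come from Hayes and Levin (2026). Hayes and Levin (2024) explain why peer effects in dense networks can be identified but inestimable, and how degree heterogeneity restores estimability. We rely on the same source of identification. Li, de Paula and Wang (2026) treat dense measurement error using low-rank and sparse structure. Lewbel, Qu and Tang (2024) show that sufficiently rare errors can be ignored.

Several papers address capped lists directly. Hoff et al.\ (2013) give likelihoods for the network itself. Griffith (2022) characterizes the censoring bias under an assumption on the order in which friends are named, and proposes corrections and bounds. Our uniform naming assumption is of the same kind. Boucher and Houndetoungan (2025) estimate endogenous peer effects from censored data, given many bounded groups, an exogenous network and an estimable formation model. Marray (2025) corrects spillover estimates using additional information on degrees. We consider one large network, with latent homophily and without such information.

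Homophily confounds contagion (Shalizi and Thomas, 2011). The control approaches of Johnsson and Moon (2021), Auerbach (2022) and McFowland and Shalizi (2023) learn about each node from a growing number of its edges. Jochmans (2020) builds leave-own-out instruments from many fully observed networks. Closest in spirit are Egami and Tchetgen Tchetgen (2021), who remove latent confounding through moment conditions on negative controls supplied by the analyst. Our path counts act as negative controls, and we derive their validity and relevance from the model. We know of no earlier root-$n$ result for \eqref{eq:model} from a bounded number of names.

The tools have precedents. Eliminating latent factors by an estimated linear filter is the idea behind Prony's method and the quasi-differencing of Holtz-Eakin, Newey and Rosen (1988). Powers of the network serve as instruments in Bramoull\'e, Djebbari and Fortin (2009). Co-nomination is the co-citation of Small (1973), and Stephan and Zhu (2024) use walks along such wedges in sparse matrix completion. Subgraph counts are used as moments by Bickel, Chen and Levina (2011), and self-avoiding paths by Massouli\'e (2014). Our normal approximation follows the perturbative approach of Chatterjee (2008), and our variance estimator exploits Neyman orthogonality.

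\section{Models and Estimators}

We describe the network and the survey, explain identification, and then define the estimators and state our results.

\subsection{Setup}

Node $i\in[n]$ has a \emph{type} $\xi_i=(X_i,W_i)\in\R^r\times\R^p$ with law $F$. The pairs $(\xi_i,\varepsilon_i)$ are i.i.d. An intercept, if present, is a coordinate of $W$. The analyst knows an upper bound $d\ge r$. Let $\kappa(\xi,\xi')=X^\top I_\pm X'$, where $I_\pm$ is a diagonal matrix of signs. Given all types and errors, the edges $A_{ij}=A_{ji}$, $i<j$, are independent Bernoulli variables with means $\lambda\kappa(\xi_i,\xi_j)/n$, where $1\le\lambda\le n$. There are no loops. Set $G_{ij}=A_{ij}/d_i$, with a zero row if $d_i=0$. The outcomes solve \eqref{eq:model}, and the target is $\beta=(\beta_w,\beta_y)$.

\begin{definition}[Random name generator]\label{def:names}
Each ordered pair $(i,j)$ receives a uniform priority, independently of everything else. The names $\pi_1(i)$ and $\pi_2(i)$ are the neighbors of $i$ with the highest and second highest priority, when these exist. If $i$ is isolated, set $Y_{\pi_1(i)}=0$. The analyst observes $Y_i$, $W_i$, $\pi_1(i)$ and $\pi_2(i)$ for every $i$.
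\end{definition}

A survey that records a uniformly random subset of each person's friends, with any cap of at least two, produces such data after each list is shuffled.

\subsection{Identification}

Let $Tf(\xi)=\int\kappa(\xi,\xi')f(\xi')\,dF(\xi')$, and let $\delta=T1$ be the latent degree. Define
\[
\Gt=\delta^{-1}T,\qquad S=T\delta^{-1},\qquad K=TwT,\qquad w(\xi)=\int_0^\lambda s\,e^{-s\delta(\xi)}\,ds .
\]
These operators describe a step to a named friend, a step back to a nominator, and a step in the co-nomination graph. The mean outcome under latent contagion and its peer average are
\[
\mu=(I-\beta_y\Gt)^{-1}(W^\top\beta_w+X^\top\beta_x),\qquad z=\Gt\mu .
\]
Put $Z=(W^\top,z)^\top$ and $u=X^\top\beta_x$. Let $\Pi$ be the orthogonal projection onto the span $\cX$ of the coordinates of $X$.

Our assumptions are listed in the Appendix in terms of a known constant $\eta>0$. Assumptions~\ref{as:net} and~\ref{as:resp} require bounded types and coefficients, $\eta\le\kappa\le1$, $|\beta_y|\le1-\eta$, and conditionally centered sub-exponential errors. Assumption~\ref{as:oracle} requires that $(W,X,z)$ have a well-conditioned second moment matrix. It is the counterpart of Assumption~7 of Hayes and Levin (2026).

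For $c=(c_1,\dots,c_d)$, write $c_0=1$ and $P_c(t)=\sum_{k=0}^d c_kt^k$.

\begin{lemma}\label{lem:annihilate}
Under Assumptions~\ref{as:net}--\ref{as:oracle}, there is $c^*$ with $\sum_k|c^*_k|\le(1+4/\eta^2)^d$ such that $P_{c^*}(K)=I-\Pi$. Also, $\Pi$ is a bounded combination of $T,\dots,T^d$.
\end{lemma}
\begin{proof}
Both $T$ and $K$ are self-adjoint with range in $\cX$. In an orthonormal basis of $\cX$, the matrix of $T$ is $\Sigma_X^{1/2}I_\pm\Sigma_X^{1/2}$, where $\Sigma_X=\E XX^\top\succeq\eta I$. Its eigenvalues therefore have modulus at least $\eta$. Since $w\ge\int_0^1se^{-s}ds>1/4$, the eigenvalues $t_1,\dots,t_r$ of $K$ on $\cX$ are at least $\eta^2/4$. Take $P_{c^*}(t)=\prod_j(1-t/t_j)$, and argue likewise for $T$.
\end{proof}

For a candidate $b=(b_w,b_y)$, let
\[
v_b=\mu-b_yz,\qquad u_b=v_b-W^\top b_w=u-Z^\top(b-\beta).
\]
Lemma~\ref{lem:annihilate} gives $P_{c^*}(K)u_\beta=0$. Conversely, $P_c(K)u_b=0$ forces $u_b\in\cX$, and so $b=\beta$ by Assumption~\ref{as:oracle}.

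\begin{remark}
Consider a degree-corrected blockmodel with a positive, full-rank mixing matrix and degree parameters bounded away from $0$ and $\infty$. Let $W$ consist of an intercept and non-degenerate covariates independent of $X$. Then $z$ is constant on blocks. Assumption~\ref{as:oracle} holds for some $\eta$ if the degree parameters vary within each block and $z$ is not the same in all blocks.
\end{remark}

\subsection{Estimators}

The observable versions of $v_b$ and $u_b$ are
\[
\widehat V_i(b)=Y_i-b_yY_{\pi_1(i)},\qquad \widehat U_i(b)=\widehat V_i(b)-W_i^\top b_w .
\]
A \emph{pattern} $\tau$ is a finite, weakly connected directed graph without loops whose arcs are labeled $1$ or $2$, with at most one arc of each label leaving any vertex. An \emph{embedding} is an injection $\phi$ from its vertices into $[n]$. Let $I_\phi$ indicate that $\pi_l(\phi(x))=\phi(y)$ for every arc $x\to y$, where $l$ is the label of the arc. Vertices may carry \emph{marks}, such as $\widehat U(b)$, which are evaluated at their images. The \emph{average} of a marked pattern is $n^{-1}\sum_\phi I_\phi\times(\text{product of marks})$. A \emph{co-nomination step} from $x$ to $y$ consists of a third vertex with a $1$-arc to $x$ and a $2$-arc to $y$.

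\begin{definition}[Spiders]\label{def:spider}
A spider consists of three legs that share only a root.
\begin{enumerate}
\item The \emph{degree leg} is a path of $a$ $1$-arcs directed toward the root, with $1\le a\le d$.
\item The \emph{instrument leg} has one of two forms. The first is $k$ co-nomination steps, $0\le k\le d$, with the last vertex marked by a coordinate of $W$. The second is $k$ co-nomination steps, $1\le k\le d$, followed by a path of $k'$ $1$-arcs directed away from the root, $0\le k'\le d$, with the last vertex marked by $\widehat V(b)$.
\item The \emph{residual leg} is $\ell$ co-nomination steps, $0\le\ell\le2d$, with the last vertex marked by $\widehat U(b)$.
\end{enumerate}
Let $g$ index the choices of the first two legs, and let $\widehat m_{g,\ell}(b)$ be the average of the spider.
\end{definition}

\begin{definition}[Two-name estimator]\label{def:two}
Let $\widehat M(b,c)$ be the vector with entries
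\[
\widehat M_{g,j}(b,c)=\sum_{k=0}^dc_k\,\widehat m_{g,j+k}(b),\qquad 0\le j\le d .
\]
Let $(\widehat\beta,\widehat c)$ be a measurable minimizer of $\|\widehat M(b,c)\|$ over $\sum_k|c_k|\le2(1+4/\eta^2)^d$ and $b\in\mathcal B=\{\|b_w\|\le2/\eta,\ |b_y|\le1-\eta/2\}$.
\end{definition}

For standard errors, write $n\widehat M(b,c)=\sum_{\tau,\phi}R_{\tau,\phi}(b,c)$ as a sum over spiders and their embeddings. Only $O(n)$ terms are non-zero in expectation, by Lemma~\ref{lem:balls} below. Let $\widehat J$ be the Jacobian of $\widehat M$ at $(\widehat\beta,\widehat c)$, and let $\widehat\Gamma$ consist of the first $p+1$ rows of its pseudoinverse. Define
\begin{equation}\label{eq:sandwich}
\widehat\Omega(b,c)=\frac1n\sum_{\phi\cap\phi'\ne\emptyset}R_{\tau,\phi}(b,c)\,R_{\tau',\phi'}(b,c)^\top,\qquad
\widehat\Sigma=\widehat\Gamma\,\widehat\Omega(\widehat\beta,\widehat c)\,\widehat\Gamma^\top .
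\end{equation}
The sum runs over ordered pairs of embedded spiders whose images share a node.

With one name there are no co-nominations, and we use different patterns. An \emph{in-tree} $\sigma$ is a rooted tree of $1$-arcs, all directed toward the root, with at most $2(d+1)^2$ vertices. At most one vertex is marked, either by a coordinate of $W$ or, if it is not the root, by $Y$. An in-tree is \emph{planted} if its root is unmarked and has exactly one child.

\begin{definition}[One-name estimator]\label{def:one}
For an in-tree $\sigma$, let $[\sigma,Y]$ and $[\sigma,W]$ be its averages after the root is additionally marked by $Y$ or by $W$. Let $[\sigma,z]$ be its average after adding a $1$-arc from the root to a new vertex marked by $Y$. Let $[\sigma,\sigma']$ be the average of $\sigma$ and $\sigma'$ joined at their roots. The estimator $\check\beta$ is the $b$-component of a measurable minimizer of
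\[
\sum_\sigma\Big([\sigma,Y]-[\sigma,W]^\top b_w-[\sigma,z]\,b_y-\sum_{\sigma'\text{ planted}}[\sigma,\sigma']\,c_{\sigma'}\Big)^2
\]
over $b\in\mathcal B$ and $\|c\|\le C_1$, where $C_1=C_1(p,d,\eta)$ is fixed in Appendix~\ref{app:one}.
\end{definition}

\subsection{Main Results}

Our first result is a risk bound that is uniform over the model class and over the density.

\begin{theorem}[Parametric rate from two names]\label{thm:rate}
Suppose that outcomes follow \eqref{eq:model}, names follow Definition~\ref{def:names}, and Assumptions~\ref{as:net}--\ref{as:oracle} hold. There are constants $\lambda_0$ and $C$, depending only on $(p,d,\eta)$, such that
\[
\E\|\widehat\beta-\beta\|^2\le C/n\qquad\text{whenever }\lambda_0\le\lambda\le n .
\]
\end{theorem}

The theorem allows repeated eigenvalues, an overstated rank, and weak or absent homophily. In these cases $c^*$ may be unidentified. For a normal limit we add Assumption~\ref{as:reg}, which identifies $c^*$ and bounds the error variance below.

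\begin{theorem}[Inference from two names]\label{thm:clt}
Consider a sequence of models as in Theorem~\ref{thm:rate}, with $(p,d,\eta)$ fixed and $\lambda_0\le\lambda_n\le n$, that also satisfies Assumption~\ref{as:reg}. Then
\[
\sqrt n\,\widehat\Sigma^{-1/2}(\widehat\beta-\beta)\to\mathcal N(0,I_{p+1})
\]
in distribution. The eigenvalues of $\widehat\Sigma$ lie in $[1/C,C]$ with probability tending to one.
\end{theorem}

Spiders that share no node are still dependent, through edges that nobody reported. The estimator \eqref{eq:sandwich} ignores this dependence, and the proof shows that its contribution cancels.

\begin{theorem}[One name]\label{thm:one}
Suppose that outcomes follow \eqref{eq:model}, only the first names in Definition~\ref{def:names} are recorded, and Assumptions~\ref{as:net}--\ref{as:oracle} hold. Then for all $1\le\lambda\le n$,
\[
\E\|\check\beta-\beta\|^2\le C\,(n^{-1}+\lambda^{-2}).
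\]
\end{theorem}

\begin{remark}
The order $1/n$ cannot be improved by observing $A$ and $X$. With standard normal errors and $|t|\le1/2$, the Kullback--Leibler divergence between the complete-data laws at $\beta_y=0$ and $\beta_y=t$ is $\E[t^2\|GY\|^2/2-\log\det(I-tG)]$. This is at most $Cnt^2$, because $G$ has zero trace and real eigenvalues in $[-1,1]$. Le Cam's two-point bound then applies to any class containing these models for $t$ near zero.
\end{remark}

The proofs are in the Appendix. Appendices~\ref{app:tech}--\ref{app:patterns} establish the means, variances and normal limits of pattern averages at all densities. Appendix~\ref{app:inst} shows that the instruments are relevant. Appendices~\ref{app:two} and~\ref{app:one} prove the theorems.

\section{Discussion}

Under random naming and Assumptions~\ref{as:net}--\ref{as:oracle}, a cap of two names costs only a constant factor in worst-case risk, provided $\lambda\ge\lambda_0$. Outgoing names measure exposure, and incoming names carry the degree heterogeneity that separates exposure from homophily. The direction of each nomination should therefore be retained. Our results do not cover a censored network that has been symmetrized.

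There are other limitations. We have not optimized $\lambda_0$ or $C$, which grow quickly with $d$ in our proofs, and we make no claim about efficiency or small samples. We do not estimate $\beta_x$. Definition~\ref{def:names} allows people to name their closest friends when closeness is idiosyncratic, but not when it depends on types or outcomes. We do not know whether one name gives the parametric rate when $\lambda=o(\sqrt n)$.

\appendix
\section*{Appendix}

We first list the assumptions. The constant $\eta\in(0,1/2]$ is fixed, while $F$, the error law and the coefficients may vary with $n$.

\begin{assumption}[Network]\label{as:net}
We have $r\le d$. On the support of $F$, $\|X\|,\|W\|\le1/\eta$ and $\eta\le\kappa\le1$.
\end{assumption}

\begin{assumption}[Responses]\label{as:resp}
We have $\|\beta_w\|,\|\beta_x\|\le1/\eta$ and $|\beta_y|\le1-\eta$. Further, $\E[\varepsilon\mid\xi]=0$ and $\E[e^{\eta|\varepsilon|}\mid\xi]\le2$.
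\end{assumption}

\begin{assumption}[Oracle design]\label{as:oracle}
The second moment matrix of $(W^\top,X^\top,z)^\top$ has smallest eigenvalue at least $\eta$.
\end{assumption}

\begin{assumption}[Used only in Theorem~\ref{thm:clt}]\label{as:reg}
The error variance $\sigma_\varepsilon^2(\xi)=\E[\varepsilon^2\mid\xi]$ is at least $\eta$. The Gram matrix of $Ku,\dots,K^du$ has smallest eigenvalue at least some fixed $\eta'>0$.
\end{assumption}

By the Vandermonde determinant, this Gram matrix is non-singular exactly when $K$ has $d$ distinct non-zero eigenvalues and $u$ is orthogonal to none of the corresponding eigenfunctions. In particular $r=d$. Since the estimators are bounded, we may assume throughout that $n$ exceeds a suitable constant.

\section{Technical Results}\label{app:tech}

We use standard binomial bounds. If $N\sim\mathrm{Bin}(n-m,\lambda t/n)$ with $m$ bounded and $\eta\le t\le1$, then for every $q\ge1$,
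\begin{equation}\label{eq:binom}
\|1+N\|_q\le C\lambda,\qquad\|(1+N)^{-1}\|_q\le C/\lambda,\qquad\|N-\lambda t\|_q\le C\sqrt\lambda .
\end{equation}

Let $\Psi$ be a function of independent variables $\zeta_1,\dots,\zeta_n$. Let $\Psi^{-i}$ be a function not involving $\zeta_i$, and $\Psi^{-ij}$ one involving neither $\zeta_i$ nor $\zeta_j$. Write
\[
D_i\Psi=\Psi-\Psi^{-i},\qquad D_iD_j\Psi=\Psi-\Psi^{-i}-\Psi^{-j}+\Psi^{-ij}.
\]
The Efron--Stein inequality states that $\Var\Psi\le\sum_i\E(D_i\Psi)^2$ (Boucheron, Lugosi and Massart, 2013, Theorem~3.1).

\begin{lemma}\label{lem:clt}
Suppose that these functions have finite fourth moments, that $\Var(\Psi)/n\to s^2<\infty$, and that for every $j$,
\[
\|D_j\Psi\|_4+\Big\|\sum_{i\ne j}|D_iD_j\Psi|\Big\|_4\le Cn^{1/10}.
\]
Then $(\Psi-\E\Psi)/\sqrt n\to\mathcal N(0,s^2)$.
\end{lemma}
\begin{proof}
Let $\E_i$ condition on $\zeta_1,\dots,\zeta_i$. Put $L_i=(\E_i-\E_{i-1})\Psi$, and define $L_i^{-j}$ likewise from $\Psi^{-j}$. The operator $\E_i-\E_{i-1}$ annihilates functions not involving $\zeta_i$, so
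\[
L_i=(\E_i-\E_{i-1})D_i\Psi,\qquad L_i-L_i^{-j}=(\E_i-\E_{i-1})D_iD_j\Psi .
\]
Hence $\|\max_i|L_i|\|_4\le Cn^{7/20}$. For non-negative variables $a_i$ and any filtration, $\|\sum_i\E[a_i\mid\mathcal F_i]\|_4\le C\|\sum_ia_i\|_4$ (Burkholder, Davis and Gundy, 1972). Thus $B_j=\sum_{i\ne j}|L_i-L_i^{-j}|$ satisfies $\|B_j\|_4\le Cn^{1/10}$. Now
\[
\Big|\sum_iL_i^2-\sum_{i\ne j}(L_i^{-j})^2\Big|\le L_j^2+2B_j\max_i|L_i|+B_j^2 ,
\]
and the right side has $L^2$ norm at most $Cn^{9/20}$. The second sum does not involve $\zeta_j$, so Efron--Stein gives $\Var(\sum_iL_i^2)\le Cn^{19/10}$. Therefore $n^{-1}\sum_iL_i^2\to s^2$ in probability, and $n^{-1/2}\max_i|L_i|\to0$ in $L^2$. For martingale differences these two conditions imply the claim (McLeish, 1974).
\end{proof}

Let $\mathcal G$ be the undirected graph joining each node to its four neighbors of highest priority, or to all its neighbors if there are fewer. Let $B_m(i)$ be the ball of radius $m$ about $i$ in $\mathcal G$. Put $\bar d_i=\max(d_i,1)$ and
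\[
\Xi=\max\Big\{\max_i|B_m(i)|,\ \max_{i,k}\bar d_i/\bar d_k\Big\}.
\]

\begin{lemma}\label{lem:balls}
Under Assumption~\ref{as:net}, for bounded $m$ and every integer $q\ge1$, we have $\E|B_m(i)|^q\le C$ and $\|\Xi^q\|_4\le Cn^{1/10}$.
\end{lemma}
\begin{proof}
Fix an oriented tree on $h$ specified nodes, with out-degrees $o_k$. Given $A$, the probability that every arc points to one of the top four neighbors of its tail is at most $\prod_{k\to l}A_{kl}\prod_k(4/\bar d_k)^{o_k}$. Given the types, the numbers of neighbors outside the $h$ nodes are independent of one another and of the tree edges, and each dominates $\mathrm{Bin}(n-h,\lambda\eta/n)$. By \eqref{eq:binom}, the unconditional probability is at most $C(\lambda/n)^{h-1}\lambda^{1-h}=Cn^{1-h}$. So the expected number of subtrees of $\mathcal G$ that have $h$ nodes and contain $i$ is bounded. Every $q$-tuple from $B_m(i)$ lies in such a subtree with $h\le qm+1$, which proves the first claim.

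Bounding maxima by sums and using \eqref{eq:binom} gives $\E\Xi^{q'}\le Cn$ for every $q'$. Take $q'=10q$.
\end{proof}

\section{Controlling the Responses}\label{app:resp}

Assumptions~\ref{as:net} and~\ref{as:resp} are in force in this section and the next.

Generate each edge from its own uniform variable. Let $\zeta_i$ consist of $(\xi_i,\varepsilon_i)$ together with the edge variables and both priorities of the pairs $\{i,j\}$, $j<i$. The $\zeta_i$ are independent. From now on, a superscript $-i$ or $-ij$ means that these nodes are deleted and the outcomes and names are recomputed. Such a quantity does not involve the corresponding $\zeta$'s.

Let $|\cdot|_q$ be the $L^q$ norm conditional on everything except the errors. By the Neumann series, $|Y_k|_q\le C$, with or without deletions. Put $H=\sum_{t\ge0}(1-\eta)^tG^t$. Its row sums are at most $1/\eta$, and $G\le2H$ and $GH\le2H$ entrywise. Since $\bar d_kH_{ki}=\bar d_iH_{ik}$, its column sums are at most $\Xi/\eta$, and Jensen's inequality gives
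\begin{equation}\label{eq:jensen}
\sum_i\bar d_i(Hy)_i^4\le C\sum_i\bar d_iy_i^4\qquad\text{for all }y\in\R^n .
\end{equation}

\begin{lemma}\label{lem:delete}
For $k\ne i$, $|D_iY_k|_q\le CH_{ki}$. For every $j$, $\sum_{i\ne j}\sum_{k\ne i,j}|D_iD_jY_k|_q\le C\Xi^3$.
\end{lemma}
\begin{proof}
Subtracting the structural equations gives
\[
D_iY_k=\beta_y\sum_{l\ne i}G_{kl}D_iY_l+\beta_yG_{ki}\big\{Y_i-(G^{-i}Y^{-i})_k\big\}.
\]
So the vector with entries $y_k=|D_iY_k|_q$ and $y_i=0$ satisfies $y\le(1-\eta)Gy+CG_{\cdot i}$. Iterating proves the first claim.

For the second, write $G'=G^{-ij}$. For $k\ne i,j$,
\begin{align*}
(GY)_k&=(G'Y)_k+G_{ki}\{Y_i-(G'Y)_k\}+G_{kj}\{Y_j-(G'Y)_k\},\\
(G^{-i}Y^{-i})_k&=(G'Y^{-i})_k+G^{-i}_{kj}\{Y^{-i}_j-(G'Y^{-i})_k\},
\end{align*}
and similarly with $i$ and $j$ exchanged. Moreover $0\le G^{-i}_{kj}-G_{kj}\le2G_{ki}G_{kj}$ and $G'\le3G$. With the first claim, this gives $D_iD_jY=\beta_yG'D_iD_jY+\rho^{ij}$, where
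\[
|\rho^{ij}_k|_q\le CG_{ki}(H_{ij}+H_{kj})+CG_{kj}(H_{ji}+H_{ki}).
\]
By the bounds on row and column sums, the sum of the right side over $i$ and $k$ is at most $C\Xi^2$. Deleting two nodes changes each $\bar d_k$ by a factor of at most three. Hence $\sum_t|\beta_y|^t(G')^t$ has column sums at most $C\Xi$, and the claim follows.
\end{proof}

Next we compare the realized peer average with its latent version. Put $e_i=(GY)_i-z(\xi_i)$, so that
\begin{equation}\label{eq:Y}
Y_i=\mu(\xi_i)+\varepsilon_i+\beta_ye_i .
\end{equation}

\begin{lemma}\label{lem:walk}
Fix a set of $m$ nodes, with $m$ bounded. Let $\E_*$ condition on their types and on the presence of some specified edges among them. For $i,j$ in the set,
\[
|\E_*e_i|+\E_*e_i^2+|\E_*\varepsilon_je_i|\le C/\lambda .
\]
\end{lemma}
\begin{proof}
Run two simple random walks on $A$ from $i$, independent given $A$, with lengths $t$ and $t'$. Put $h=t+t'$. Take each step by proposing uniform nodes of $[n]$ until one is adjacent to the current node. Reveal types and edges only when they are queried. Call a node \emph{old} if it is among the $m$ fixed nodes or was proposed earlier. Declare failure, and stop, if an old node is accepted or more than $n/2$ nodes are old. In particular we fail if $i$ is isolated.

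Before stopping, each proposal accepts a new node with conditional probability at least $\lambda\eta/(2n)$. Given this event, the new type has density $\kappa(\xi,\cdot)/\delta(\xi)$ with respect to $F$, where $\xi$ is the current type. So until failure the types can be coupled with two independent Markov chains with transition operator $\Gt$. Also, the number $N$ of proposals is dominated by a sum of $h$ geometric variables, and $\|N\|_2\le Chn/\lambda$.

The current node has at most $m+h$ revealed neighbors. The $l$th proposal therefore accepts an old node with conditional probability at most $\{m+h+(m+l)\lambda/n\}/n$. Summing over $l\le N$, and applying Markov's inequality to the event $m+N>n/2$, bounds the failure probability by $Ch^2/\lambda$. Without failure, all steps lead to distinct nodes outside the fixed set.

Let $V_k=v_\beta(\xi_k)+\varepsilon_k$. Then $(G^tV)_i$ is the mean of $V$ at the endpoint of a walk, and is zero if $i$ is isolated. Integrating out the errors first and then using the coupling,
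\begin{align*}
\E_*(G^tV)_i&=\Gt^tv_\beta(\xi_i)+O(t^2/\lambda),\qquad \E_*\varepsilon_j(G^tV)_i=O(t^2/\lambda),\\
\E_*(G^tV)_i(G^{t'}V)_i&=\Gt^tv_\beta(\xi_i)\,\Gt^{t'}v_\beta(\xi_i)+O(h^2/\lambda).
\end{align*}
Finally, $GY=\sum_{t\ge1}\beta_y^{t-1}G^tV$ and $z=\sum_{t\ge1}\beta_y^{t-1}\Gt^tv_\beta$. The error terms are summable against these geometric weights.
\end{proof}

\section{Controlling the Pattern Averages}\label{app:patterns}

A \emph{pattern statistic} is a sum of boundedly many terms $\sum_\phi I_\phi\psi_\phi$. In each term the pattern has bounded size, and $\psi_\phi$ is a polynomial, with bounded degree and coefficients, in the values of $Y$ and $W$ on the image of $\phi$.

A factor $Y_{\pi_1(\phi(x))}$ can be absorbed by splitting according to whether $\pi_1(\phi(x))$ is a given node of the image or a new node. A sum over overlapping pairs of embeddings can be split according to the overlap. Hence $n\widehat M$ and $n\widehat\Omega$ are polynomials in $(b,c)$ whose coefficients are pattern statistics.

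\begin{lemma}\label{lem:var}
A pattern statistic $\Psi$ satisfies $\Var\Psi\le Cn$ for all $1\le\lambda\le n$. If $\Var(\Psi)/n\to s^2$, then $(\Psi-\E\Psi)/\sqrt n\to\mathcal N(0,s^2)$.
\end{lemma}
\begin{proof}
It suffices to bound the deletion differences for one pattern, with $m$ vertices. Call $\phi$ \emph{feasible} if it maps every arc to an edge of $\mathcal G$. After at most two deletions, only feasible embeddings contribute. Say that $i$ \emph{touches} $\phi$ if it lies in the image or is adjacent to it in $\mathcal G$. If $i$ does not touch $\phi$, then $I_\phi^{-i}=I_\phi$ and $I_\phi^{-ij}=I_\phi^{-j}$. Let $N_i\le|B_m(i)|^m$ count the feasible embeddings touched by $i$. Put
\[
h_i(\phi)=\mathbf 1\{i\text{ touches }\phi\}+\sum_{k\in\phi}H_{ki},
\]
where $k\in\phi$ means that $k$ lies in the image.

By Lemma~\ref{lem:delete} and H\"older's inequality, $|D_i(I_\phi\psi_\phi)|_4\le Ch_i(\phi)$. Since $H_{ii}\ge1$, summing over feasible $\phi$ gives $|D_i\Psi|_4\le C(H^\top N)_i$. Now $(H^\top N)_i=\bar d_i\{H(N/\bar d)\}_i$, with entrywise division. Cauchy--Schwarz and \eqref{eq:jensen} yield
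\[
\sum_i(H^\top N)_i^2\le C\Big(\sum_i\bar d_i^{\,3}\Big)^{1/2}\Big(\sum_iN_i^4/\bar d_i^{\,3}\Big)^{1/2}.
\]
By \eqref{eq:binom} and Lemma~\ref{lem:balls}, the right side has expectation at most $C(n\lambda^3)^{1/2}(n\lambda^{-3})^{1/2}=Cn$. Efron--Stein proves the variance bound.

For second differences we claim that, for a sufficiently large fixed $q$,
\[
|D_iD_j(I_\phi\psi_\phi)|_4\le Ch_i(\phi)h_j(\phi)+C\sum_{k\in\phi,\ k\ne i,j}|D_iD_jY_k|_q .
\]
If both nodes touch $\phi$, the left side is bounded. If only $j$ does, the difference equals $I_\phi D_i\psi_\phi-I_\phi^{-j}D_i\psi_\phi^{-j}$, and we use $D_iY^{-j}=D_iY-D_iD_jY$. The case where only $i$ does is symmetric. If neither does, the difference equals $I_\phi D_iD_j\psi_\phi$, and we apply Taylor's formula with $Y^{-ij}=Y-D_iY-D_jY+D_iD_jY$. This proves the claim.

We have $\sum_ih_i(\phi)\le C\Xi$, and the sum of $h_j(\phi)$ over feasible $\phi$ is at most $C\Xi^{m+1}$. With Lemma~\ref{lem:delete},
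\[
|D_j\Psi|_4+\sum_{i\ne j}|D_iD_j\Psi|_4\le C\Xi^{m+3}.
\]
Lemmas~\ref{lem:balls} and~\ref{lem:clt} complete the proof.
\end{proof}

We turn to means. A \emph{tree pattern} is a pattern whose underlying undirected multigraph is a tree, and in which every vertex emitting a $2$-arc also emits a $1$-arc. A \emph{forest} is a disjoint union of tree patterns. Let $o_x$ and $k_x$ be the out-degree and in-degree of a vertex $x$, and call $x$ a \emph{sink} if $o_x=0$. Give each non-sink a variable $s_x\in[0,\lambda]$ and the weight
\[
\varrho_x(s,\xi)=s^{o_x-1}(1-s/\lambda)^{k_x}e^{-s\delta(\xi)} .
\]
Set $s_x=0$ at sinks. Since $\delta\ge\eta$,
\begin{equation}\label{eq:weights}
\int_0^\lambda\varrho_x(s,\xi)\,ds=\delta(\xi)^{-o_x}+O(1/\lambda).
\end{equation}
At the middle vertex of a co-nomination step in a spider, this integral is exactly $w(\xi)$.

Write $\kappa_{xy}$ and $\delta_x$ for values at the types $\xi_x,\xi_y$. Let $\gamma_{xy}$ be the covariance of $\kappa(\xi_x,\xi')$ and $\kappa(\xi_y,\xi')$ over $\xi'\sim F$.

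\begin{lemma}\label{lem:forest}
Let $\tau$ be a forest with $m$ vertices and $o$ arcs, with $m$ bounded. Given the types on the image of $\phi$, the probability that $I_\phi=1$ is
\[
n^{-o}\prod_{x\to y}\kappa_{xy}\ \Big\{\int\Big(1+\frac{Q_\tau}{n}\Big)\prod_{x:\,o_x\ge1}\varrho_x(s_x,\xi_x)\,ds_x+O(n^{-2})\Big\},
\]
where, with the last two sums over unordered pairs of distinct vertices,
\[
Q_\tau=\sum_x\Big(ms_x\delta_x-\frac{s_x^2\delta_x^2}2\Big)+\sum_{\{x,y\}}s_xs_y\gamma_{xy}-\sum_{\{x,y\}\text{ non-adjacent}}\kappa_{xy}\Big(s_x+s_y-\frac{s_xs_y}\lambda\Big).
\]
\end{lemma}
\begin{proof}
Identify vertices with their images. Given $A$, the probability is zero unless all forest edges are present, and then it is $\prod_x1/(d_x)_{o_x}$. For a non-sink,
\[
\frac1{(d_x)_{o_x}}=\lambda^{-o_x}\int_0^\lambda s^{o_x-1}(1-s/\lambda)^{k_x+N_x}\,ds,
\]
where $N_x$ counts the edges at $x$ that are not in the forest. By independence, the conditional expectation of $\prod_x(1-s_x/\lambda)^{N_x}$ is
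\[
\Lambda=\prod_{\{x,y\}\text{ non-adjacent}}\Big\{1-\frac{\kappa_{xy}}n\Big(s_x+s_y-\frac{s_xs_y}\lambda\Big)\Big\}\ \Big[\int\prod_x\Big\{1-\frac{s_x\kappa(\xi_x,\xi')}n\Big\}dF(\xi')\Big]^{n-m}.
\]
Let $|s|=\sum_xs_x$. For $|s|\le n^{1/4}$, expanding the logarithms gives
\[
\log\Lambda=-\sum_xs_x\delta_x+Q_\tau/n+O\big((1+|s|)^3/n^2\big).
\]
For all $s$, we have $0\le\Lambda\le e^{-\eta|s|/2}$ and $|Q_\tau|\le C(1+|s|)^2$. In both ranges, therefore,
\[
\big|\Lambda-e^{-\sum_xs_x\delta_x}(1+Q_\tau/n)\big|\le Cn^{-2}(1+|s|)^8e^{-\eta|s|/2}.
\]
Integrate, and multiply by the probability $(\lambda/n)^o\prod\kappa_{xy}$ of the forest edges.
\end{proof}

For a tree pattern with bounded functions $h_x$ at its vertices, define the signed measure
\[
d\nu_\tau=\prod_{x\to y}\kappa_{xy}\ \prod_xh_x(\xi_x)\,dF(\xi_x)\prod_{x:\,o_x\ge1}\varrho_x(s_x,\xi_x)\,ds_x .
\]

\begin{lemma}\label{lem:mean}
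Let each vertex $x$ of a tree pattern of bounded size carry the mark $h_x+h'_x\varepsilon+t_xe$, where $h_x,h'_x,t_x$ are bounded functions of the type. Suppose that $h'_x=t_x=0$ at all but at most two vertices, and let $\bar t=\max_x\sup|t_x|$. Then the average has expectation
\[
\int d\nu_\tau+O\big(1/n+\bar t/\lambda\big).
\]
\end{lemma}
\begin{proof}
If $\bar t=0$, the errors integrate out, since they sit at distinct nodes. Apply Lemma~\ref{lem:forest} to each of the $(n)_m$ embeddings, with $o=m-1$.

In general, let $R$ be the product of the marks minus its value at $t=0$. Let $\E_*$ condition on the types and the tree edges of one embedding. The additional contribution to the expectation is at most the supremum over types of $|\E_*\omega R|$, where $\omega=\prod_x\lambda^{o_x}/(d_x)_{o_x}$. Put $\omega_0=\prod_x\delta_x^{-o_x}$. Under $\E_*$, \eqref{eq:binom} gives $\|\omega-\omega_0\|_4\le C\lambda^{-1/2}$.

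Up to bounded functions of the types, $R$ is a sum of terms $t_xe_x$, $t_xe_x\varepsilon_y$ and $t_xt_ye_xe_y$. The variables $\varepsilon_y$ and $e_y$ have bounded fourth moments. So Lemma~\ref{lem:walk} gives $|\E_*R|\le C\bar t/\lambda$ and $\|R\|_{4/3}\le C\bar t\lambda^{-1/2}$. Writing $\E_*\omega R=\omega_0\E_*R+\E_*(\omega-\omega_0)R$ and applying H\"older's inequality completes the proof.
\end{proof}

\section{Controlling the Instruments}\label{app:inst}

From now on Assumptions~\ref{as:net}--\ref{as:oracle} hold, and $b\in\mathcal B$.

In a spider, the marks $\widehat U(b)$ and $\widehat V(b)$ sit at distinct sinks. Given $A$, the types and the errors, the names of these sinks are independent of each other and of $I_\phi$. By \eqref{eq:Y}, averaging over these names replaces the marks with
\begin{equation}\label{eq:marks}
u_b+\varepsilon+(\beta_y-b_y)e\qquad\text{and}\qquad v_b+\varepsilon+(\beta_y-b_y)e .
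\end{equation}
Lemma~\ref{lem:mean} now gives
\begin{equation}\label{eq:moment}
\E\,\widehat m_{g,\ell}(b)=\ip{f_{g,b}}{K^\ell u_b}+O\big(1/n+\|b-\beta\|/\lambda\big).
\end{equation}
Here $f_{g,b}$ is the bounded function of the root's type obtained by integrating over the first two legs. It has the form $\delta^{(a)}\cdot K^kh$, with $\delta^{(a)}=S^a1+O(1/\lambda)$ by \eqref{eq:weights}. For the first form of instrument leg, $h$ is a coordinate of $W$. For the second, $h=\Gt^{k'}v_b+O(1/\lambda)$, and $h=v_b$ exactly if $k'=0$. These errors are in the supremum norm.

\begin{lemma}\label{lem:krylov}
The function $\delta$ is a bounded combination of $S1,\dots,S^d1$. The function $z$ is a bounded combination of $\Gt v_b,\dots,\Gt^dv_b$.
\end{lemma}
\begin{proof}
The operator $S=\delta\Gt\delta^{-1}$ has rank $r$ and is self-adjoint in $L^2(F/\delta)$. The Markov operator $\Gt$ has density at least $\eta$, so it contracts oscillations by a factor $1-\eta$. Thus $S$ has the simple eigenvalue $1$, with eigenfunction $\delta$, and its other non-zero eigenvalues $t_2,\dots,t_r$ have modulus at most $1-\eta$. Consequently $S\prod_{j\ge2}(S-t_j)/(1-t_j)$ is the orthogonal projection onto $\delta$ in $L^2(F/\delta)$. It maps $1$ to $\delta/\E\delta$, which proves the first claim.

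On the range of $\Gt$, the operator $I-b_y\Gt$ has $r$ eigenvalues, all in $[\eta/2,2]$. By the Cayley--Hamilton theorem, its inverse there is a bounded combination of $I,\Gt,\dots,\Gt^{r-1}$. Apply this inverse to $\Gt v_b=(I-b_y\Gt)z$.
\end{proof}

For a unit vector $\Delta=(\Delta_w,\Delta_y)$, define
\[
y_\Delta=(I-\Pi)Z^\top\Delta,\qquad h_\Delta=\delta\,(W^\top\Delta_w-\Pi Z^\top\Delta)=\delta y_\Delta-\Delta_y\,\delta z .
\]
The function $\delta z=T\mu$ lies in $\cX$, so it is orthogonal to $y_\Delta$. Assumption~\ref{as:oracle} gives $\|y_\Delta\|^2\ge\eta$. Hence
\begin{equation}\label{eq:positive}
\ip{h_\Delta}{y_\Delta}=\ip{\delta y_\Delta}{y_\Delta}\ge\eta^2 .
\end{equation}

\begin{lemma}\label{lem:relevance}
If $\lambda$ exceeds a constant depending only on $(p,d,\eta)$, then the following hold.
\begin{enumerate}
\item[(a)] For every unit vector $\Delta$, $\max_g|\ip{f_{g,b}}{y_\Delta}|\ge1/C$.
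\item[(b)] For every unit vector $\theta\in\R^d$ and $f=\sum_{k=1}^d\theta_kK^ku$, $\max_g|\ip{f_{g,\beta}}{f}|\ge\|f\|^2/C$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:annihilate}, $\Pi$ is a bounded combination of $K,\dots,K^d$. With Lemma~\ref{lem:krylov}, it follows that $h_\Delta$ is within $O(1/\lambda)$ of a bounded combination of the $f_{g,b}$. So (a) follows from \eqref{eq:positive}.

For (b), some bounded combination $\delta'$ of the $\delta^{(a)}$ equals $\delta+O(1/\lambda)$, and so is at least $\eta/2$. Since $u=v_\beta-W^\top\beta_w$, the function $\delta'f$ is exactly a bounded combination of the $f_{g,\beta}$. Finally, $\ip{\delta'f}{f}\ge\eta\|f\|^2/2$.
\end{proof}

\section{Convergence of the Two-Name Estimator}\label{app:two}

Let $M(b,c)$ have entries $M_{g,j}(b,c)=\ip{f_{g,b}}{K^jP_c(K)u_b}$. By Lemma~\ref{lem:annihilate}, $M(\beta,c^*)=0$. The same lemma gives $P_{c^*}(K)P_c(K)=I-\Pi$ for every $c$, so
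\begin{equation}\label{eq:key}
\sum_{j=0}^dc^*_j\,M_{g,j}(b,c)=-\ip{f_{g,b}}{(I-\Pi)Z^\top(b-\beta)} .
\end{equation}
The right side does not involve $c$.

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Equation~\eqref{eq:key} and Lemma~\ref{lem:relevance}(a) give $\|b-\beta\|\le C\|M(b,c)\|$ on the whole parameter set. Let $\mathcal E=1/n+\sup\|\widehat M-\E\widehat M\|$, with the supremum over that set. Applying Lemma~\ref{lem:var} to the coefficients of the polynomial $\widehat M$ gives $\E\mathcal E^2\le C/n$. By \eqref{eq:moment},
\[
\|\widehat M(b,c)-M(b,c)\|\le C\mathcal E+C\|b-\beta\|/\lambda .
\]
In particular $\|\widehat M(\widehat\beta,\widehat c)\|\le\|\widehat M(\beta,c^*)\|\le C\mathcal E$. Therefore
\begin{equation}\label{eq:basic}
\|\widehat\beta-\beta\|\le C\|M(\widehat\beta,\widehat c)\|\le C\mathcal E+C\|\widehat\beta-\beta\|/\lambda .
\end{equation}
For $\lambda\ge\lambda_0$ the last term can be absorbed on the left. Square and take expectations.
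\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
We take $\lambda_0$ large enough for the steps below. None of these requirements involves $\eta'$.

\emph{Linearization.} At $(\beta,c^*)$, let $J_b=\partial_b\E\widehat M$, $J_c=\partial_cM$ and $J=(J_b,J_c)$. By \eqref{eq:moment}, the polynomial $\E\widehat M-M$ is $O(1/\lambda)$ on the parameter set, and $O(1/n)$ when $b=\beta$. Hence $J_b=\partial_bM+O(1/\lambda)$ and $\partial_c\E\widehat M=J_c+O(1/n)$.

Differentiate \eqref{eq:key} in a direction $(\Delta,\theta)$ and apply Lemma~\ref{lem:relevance}(a). Then apply Lemma~\ref{lem:relevance}(b) with Assumption~\ref{as:reg}. This gives, for all $\Delta$ and $\theta$,
\[
\|J_b\Delta+J_c\theta\|\ge\|\Delta\|/C,\qquad\|J_c\theta\|\ge\eta'\|\theta\|/C .
\]
So the smallest singular value of $J$ stays away from zero. Let $\Gamma$ consist of the first $p+1$ rows of $(J^\top J)^{-1}J^\top$. Then $\Gamma J_b=I$ and $\Gamma J_c=0$, and the first inequality gives $\|\Gamma\|\le C$.

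By \eqref{eq:basic}, $J_c(\widehat c-c^*)=M(\beta,\widehat c)=O_p(n^{-1/2})$. Thus $(\widehat\beta,\widehat c)$ is within $O_p(n^{-1/2})$ of $(\beta,c^*)$, and it is an interior point with probability tending to one. Also $\widehat J=J+O_p(n^{-1/2})$. The first-order condition yields
\begin{equation}\label{eq:linear}
\widehat\beta-\beta=-\Gamma\widehat M(\beta,c^*)+O_p(1/n).
\end{equation}

Fix a unit vector $\Delta$, and put
\[
\alpha=\Gamma^\top\Delta,\qquad\Psi=n\,\alpha^\top\widehat M(\beta,c^*),\qquad f_\alpha=\sum_{g,j}\alpha_{g,j}K^jf_{g,\beta}.
\]
Then $\Psi$ is a pattern statistic, and $\E\Psi=O(1)$ by \eqref{eq:moment}. The identity $\alpha^\top J_c=0$ says that $f_\alpha$ is orthogonal to $Ku,\dots,K^du$. These functions span $\cX$ by Assumption~\ref{as:reg}. Hence
\begin{equation}\label{eq:orth}
\Pi f_\alpha=0 .
\end{equation}

\emph{The variance is bounded below.} We have
\[
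1=\alpha^\top J_b\Delta=-\ip{f_\alpha}{y_\Delta}+O(1/\lambda),
\]
so $\|f_\alpha\|\ge1/C$. Let $L=\sum_if_\alpha(\xi_i)\varepsilon_i$. To compute $\E\Psi L$, use \eqref{eq:marks} with $b=\beta$ and integrate out the errors. This replaces either the mark $u+\varepsilon$ or the mark $v_\beta+\varepsilon$ by $\sigma_\varepsilon^2f_\alpha$. By Lemma~\ref{lem:mean}, the terms of the second kind sum to $O(1)$, because $P_{c^*}(K)u=0$. Thus, by \eqref{eq:orth},
\[
\E\Psi L=n\ip{f_\alpha}{P_{c^*}(K)(\sigma_\varepsilon^2f_\alpha)}+O(1)=n\ip{f_\alpha}{\sigma_\varepsilon^2f_\alpha}+O(1).
\]
Since $\E L=0$ and $\E L^2=n\ip{f_\alpha}{\sigma_\varepsilon^2f_\alpha}$, Cauchy--Schwarz gives $\Var\Psi\ge n/C$ for large $n$.

\emph{Disjoint spiders do not contribute.} Let $\alpha_\tau$ be the coefficient of the spider $\tau$ in $\Psi$. Form $\nu_\tau$ with the marks $u$ and $v_\beta$, or the relevant coordinate of $W$. For a family of functions $\Phi_\tau$, write $\cI[\Phi]=\sum_\tau\alpha_\tau\int\Phi_\tau\,d\nu_\tau$. Then $\cI[1]=\ip{f_\alpha}{P_{c^*}(K)u}=0$. We claim that for every function $\chi$ with finite supremum norm,
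\begin{equation}\label{eq:neyman}
\cI\Big[\sum_{x:\,o_x\ge1}\chi(o_x,s_x,\xi_x)\Big]=0 .
\end{equation}
To see this, multiply the weight of every non-sink by $1+t\chi$. This changes $K$ to a self-adjoint operator $K_t=Tw_tT$, and $f_\alpha$ to some $f_{\alpha,t}$. Both are polynomial in $t$. The left side of \eqref{eq:neyman} is the derivative of $\ip{f_{\alpha,t}}{P_{c^*}(K_t)u}$ at $t=0$. The term that differentiates $f_{\alpha,t}$ vanishes because $P_{c^*}(K)u=0$. The other term vanishes by \eqref{eq:orth}, because $P_{c^*}(K_t)u\in\cX$ for all $t$.

The difference $\E\Psi^2-n\,\alpha^\top\E\widehat\Omega(\beta,c^*)\alpha$ is a sum over pairs of spiders with disjoint images. Such a pair is a forest whose residual marks sit at distinct sinks, so \eqref{eq:marks} applies with $b=\beta$ and the errors integrate out. Let $m$ and $m'$ be the sizes of $\tau$ and $\tau'$. By Lemma~\ref{lem:forest} and the expansion of $(n)_{m+m'}$, the sum equals
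\[
n^2\,\cI[1]^2+n\sum_{\tau,\tau'}\alpha_\tau\alpha_{\tau'}\iint\Big\{Q_{\tau\sqcup\tau'}-\binom{m+m'}2\Big\}\,d\nu_\tau\,d\nu_{\tau'}+O(1).
\]
The expression in braces is
\begin{multline*}
\Big\{Q_\tau-\binom m2\Big\}+\Big\{Q_{\tau'}-\binom{m'}2\Big\}-mm'\\
+\sum_{x\in\tau,\ y\in\tau'}\big\{s_x(\delta_x-\kappa_{xy})+s_y(\delta_y-\kappa_{xy})+s_xs_y(\gamma_{xy}+\kappa_{xy}/\lambda)\big\}.
\end{multline*}
Each of the first two terms involves only one spider, so it contributes zero because $\cI[1]=0$. Since $m=1+\sum_xo_x$, \eqref{eq:neyman} gives $\cI[m]=0$, which removes $mm'$. With $\tau'$ and its variables held fixed, the terms containing $s_x$ have the form \eqref{eq:neyman}. The remaining terms have that form with the two spiders exchanged. We conclude that
\begin{equation}\label{eq:overlap}
\Var(\Psi)/n=\alpha^\top\E\widehat\Omega(\beta,c^*)\,\alpha+O(1/n).
\end{equation}

\emph{Conclusion.} Let $\Sigma_n$ be the covariance matrix of $\sqrt n\,\Gamma\widehat M(\beta,c^*)$. By Lemma~\ref{lem:var} and the lower bound above, its eigenvalues lie in $[1/C,C]$ for large $n$. Apply Lemma~\ref{lem:var} and the Cram\'er--Wold device along subsequences on which $\Sigma_n$ converges. With \eqref{eq:linear}, this gives $\sqrt n\,\Sigma_n^{-1/2}(\widehat\beta-\beta)\to\mathcal N(0,I)$.

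The coefficients of the polynomial $\widehat\Omega$ have bounded means by Lemma~\ref{lem:balls}, and variances $O(1/n)$ by Lemma~\ref{lem:var}. So $\widehat\Omega(\widehat\beta,\widehat c)=\E\widehat\Omega(\beta,c^*)+o_p(1)$. Since $\widehat\Gamma=\Gamma+o_p(1)$, \eqref{eq:overlap} gives $\widehat\Sigma=\Sigma_n+o_p(1)$.
\end{proof}

\section{Convergence of the One-Name Estimator}\label{app:one}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Assign a function $f_\sigma$ to each in-tree recursively. Start from $1$, the relevant coordinate of $W$, or $\mu$, according to whether the vertex is unmarked, marked by $W$, or marked by $Y$. Multiply by $Sf$ for the function $f$ of each child's subtree. If $\sigma$ is planted, then $f_\sigma\in\cX$.

Every average in Definition~\ref{def:one} belongs to a tree pattern with at most two $Y$-marks, at distinct vertices. By \eqref{eq:Y}, \eqref{eq:weights} and Lemmas~\ref{lem:var} and~\ref{lem:mean}, the averages $[\sigma,Y]$, $[\sigma,W]$, $[\sigma,z]$ and $[\sigma,\sigma']$ estimate the inner products of $f_\sigma$ with $\mu$, $W$, $z$ and $f_{\sigma'}$. Their largest error $\mathcal E$ satisfies $\E\mathcal E^2\le C(n^{-1}+\lambda^{-2})$. Let $M^{(1)}(b,c)$ be the vector with entries
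\[
M^{(1)}_\sigma(b,c)=\Big\langle f_\sigma,\ u_b-\sum_{\sigma'\text{ planted}}c_{\sigma'}f_{\sigma'}\Big\rangle .
\]

We have $Tf=S(\delta f)$ and $Tz=ST\mu$. By Lemma~\ref{lem:krylov}, multiplying by $\delta$ turns the function of a tree into a bounded combination of such functions, with at most $d$ more vertices. Applying $T$ gives planted trees with at most $d+1$ more vertices. By Lemma~\ref{lem:annihilate}, applying $\Pi$ gives planted trees with at most $d(d+1)$ more vertices. Thus $\Pi\mu$, $\Pi W$ and $\Pi z$ are bounded combinations of functions of planted in-trees with at most $2+d(d+1)$ vertices.

This has two consequences. First, $u=\Pi\mu-\Pi Z^\top\beta$ equals $\sum c^\circ_{\sigma'}f_{\sigma'}$ for some $c^\circ$ whose norm is bounded by a constant. We take this constant as $C_1$, and then $M^{(1)}(\beta,c^\circ)=0$. Second, $(I-\Pi)h_\Delta$ is a bounded combination of the $f_\sigma$, because $2+d+2d(d+1)\le2(d+1)^2$. For $b\ne\beta$, take $\Delta=(b-\beta)/\|b-\beta\|$. By \eqref{eq:positive}, for every $c$,
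\[
\Big\langle(I-\Pi)h_\Delta,\ u_b-\sum_{\sigma'}c_{\sigma'}f_{\sigma'}\Big\rangle=-\|b-\beta\|\,\ip{h_\Delta}{y_\Delta}\le-\eta^2\|b-\beta\| .
\]
Hence $\|b-\beta\|\le C\|M^{(1)}(b,c)\|$. On the parameter set, the empirical vector differs from $M^{(1)}$ by at most $C\mathcal E$. Comparing the minimizer with $(\beta,c^\circ)$ gives $\|\check\beta-\beta\|\le C\mathcal E$.
\end{proof}

\section*{References}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Auerbach, E. (2022). Identification and estimation of a partially linear regression model using network data. \emph{Econometrica} 90, 347--365.

Bickel, P. J., Chen, A. and Levina, E. (2011). The method of moments and degree distributions for network models. \emph{Annals of Statistics} 39, 2280--2301.

Boucher, V. and Houndetoungan, A. (2025). Estimating peer effects using partial network data. arXiv:2509.08145.

Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

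Bramoull\'e, Y., Djebbari, H. and Fortin, B. (2009). Identification of peer effects through social networks. \emph{Journal of Econometrics} 150, 41--55.

Burkholder, D. L., Davis, B. J. and Gundy, R. F. (1972). Integral inequalities for convex functions of operators on martingales. \emph{Proceedings of the Sixth Berkeley Symposium} 2, 223--240.

Chatterjee, S. (2008). A new method of normal approximation. \emph{Annals of Probability} 36, 1584--1610.

Egami, N. and Tchetgen Tchetgen, E. J. (2021). Identification and estimation of causal peer effects using double negative controls for unmeasured network confounding. arXiv:2109.01933.

Griffith, A. (2022). Name your friends, but only five? The importance of censoring in peer effects estimates using social network data. \emph{Journal of Labor Economics} 40, 779--805.

Hayes, A. and Levin, K. (2024). Peer effects in the linear-in-means model may be inestimable even when identified. arXiv:2410.10772.

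Hayes, A. and Levin, K. (2026). Estimating peer effects in noisy, low-rank networks via network smoothing. arXiv:2605.03204.

Hoff, P., Fosdick, B., Volfovsky, A. and Stovel, K. (2013). Likelihoods for fixed rank nomination networks. \emph{Network Science} 1, 253--277.

Holtz-Eakin, D., Newey, W. and Rosen, H. S. (1988). Estimating vector autoregressions with panel data. \emph{Econometrica} 56, 1371--1395.

Jochmans, K. (2020). Peer effects and endogenous social interactions. arXiv:2008.07886.

Johnsson, I. and Moon, H. R. (2021). Estimation of peer effects in endogenous social networks: control function approach. \emph{Review of Economics and Statistics} 103, 328--345.

Lewbel, A., Qu, X. and Tang, X. (2024). Ignoring measurement errors in social networks. \emph{Econometrics Journal} 27, 171--187.

Li, Y., de Paula, A. and Wang, W. (2026). Estimating network spillovers under dense measurement error. arXiv:2607.19625.

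Marray, K. (2025). Estimating spillover effects from sampled connections. arXiv:2410.17154.

Massouli\'e, L. (2014). Community detection thresholds and the weak Ramanujan property. \emph{Proceedings of STOC}, 694--703.

McFowland, E. and Shalizi, C. R. (2023). Estimating causal peer influence in homophilous social networks by inferring latent locations. \emph{Journal of the American Statistical Association} 118, 707--718.

McLeish, D. L. (1974). Dependent central limit theorems and invariance principles. \emph{Annals of Probability} 2, 620--628.

Shalizi, C. R. and Thomas, A. C. (2011). Homophily and contagion are generically confounded in observational social network studies. \emph{Sociological Methods \& Research} 40, 211--239.

Small, H. (1973). Co-citation in the scientific literature. \emph{Journal of the American Society for Information Science} 24, 265--269.

Stephan, L. and Zhu, Y. (2024). A non-backtracking method for long matrix and tensor completion. \emph{Proceedings of COLT}.

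Thomas, A. C. (2010). Censoring outdegree compromises inferences of social network peer effects and autocorrelation. arXiv:1008.1636.

\endgroup
\end{document}
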